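# A SHORT PROOF OF THE SA-LEARNER CONVERGENCE RATE, WITH A NECESSARY CORRECTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The SA-learner estimates conditional average treatment effects from data with missing outcomes and observed surrogates. Its main theorem asserts the rate $n^{-\gamma}+r(n)$, where $n^{-\gamma}$ is the rate of an oracle and $r(n)$ is a product of nuisance errors. We give a one-page proof of an oracle inequality for this estimator, with no concentration inequality for suprema, peeling or fixed-point argument. We also show that the theorem is false as printed. For a regression class with Rademacher complexity $O(n^{-\eta})$, the asserted rate holds under routine regularity conditions when $\gamma\le\eta/2$, and can fail for every $\gamma>\eta/2$. For sub-Gaussian outcomes, we recover it for every $\gamma>1/4$ when the oracle rate is read as the usual guarantee for least squares at each noise level. We also recover it for sieves.

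## 1 INTRODUCTION

The conditional average treatment effect (CATE) describes how the benefit of a treatment varies with individual characteristics. When the primary outcome is missing for some subjects, cheaper surrogate outcomes can help to estimate it. The SA-learner (Anonymous, n.d.) builds a doubly robust score from these data and regresses it on the covariates.

Theorem 1 of that paper, which we call the original theorem, compares the resulting estimator $\hat\tau$ with an oracle $\tilde\tau$ that knows the nuisance functions. It states that if the oracle converges to the CATE $\tau$ at rate $n^{-\gamma}$, then

$$\|\hat\tau-\tau\|_2=O_p\big(n^{-\gamma}+r(n)\big).\tag{1}$$

It adds that the two estimators have errors of the same order if $r(n)>n^{-\gamma}$, where the opposite inequality is evidently intended.

Neither assertion follows from the printed assumptions, so a proof of the literal statement is impossible. An incorrect outcome model can leave the score unbiased while increasing its noise, and the rate of least squares at one noise level does not determine its rate at another. We therefore prove a corrected theorem.

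Our contributions are the following:

- We bound the error of the SA-learner by twice that of the oracle, plus $r(n)$ and a complexity term. One symmetrization handles the noise, the cross-fitting and the passage from empirical to population norm. The regression class need not be convex or contain $\tau$.
- We bound the complexity term directly and obtain (1), with no logarithmic loss, in three cases. In particular, a short telescoping sum derives the required bound from the rate of least squares itself.
- We give a counterexample for every $\gamma>\eta/2$. This identifies exactly the exponents for which the original conditions on the class and the oracle suffice.

## 2 RELATED WORKS

### 2.1 Causal inference with surrogate outcomes

Kallus & Mao (2025) study the efficient use of surrogates for average effects, and Zeng et al. (2024) treat continuous treatments. The product form of the bias in Proposition 1 is the standard calculation in this literature. We rederive it conditionally on the covariates.

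### 2.2 Regression with estimated nuisance functions

Kennedy (2023) compares a pseudo-outcome regression with its oracle under a stability condition, which he verifies for linear smoothers. Foster & Syrgkanis (2023) analyze empirical risk minimization through local Rademacher complexities, using Talagrand's inequality and peeling. Van der Laan (2026) organizes this approach into a basic inequality, a uniform local concentration bound and a fixed-point argument. The last two works cover general losses and give exponential tail bounds. Neither feature is needed for (1), and our proof omits the tools that provide them. The proof of the original theorem is deferred to a supplement that was not available to us, and we use none of that paper's results.

### 2.3 Least squares and offset complexity

The closest argument to ours is the offset symmetrization of Liang et al. (2015). Lemma 2 adapts it to cross-fitted, unbounded scores. Lemma 1 is the contraction principle (Ledoux & Talagrand, 1991) in the form used by Meir & Zhang (2003).

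In Proposition 2, part (a) follows the proof of the multiplier inequality in van der Vaart & Wellner (1996), and part (c) follows calculations in Liang et al. (2015). The telescoping sum in part (b) is a discrete version of the identities of Pathak & Zhivotovskiy (2026) and Zadik (2026), which express Gaussian width as an integral of least squares risks. Our counterexample borrows from Birgé & Massart (1993) the idea of tying a function's ability to fit noise to a shift away from the truth.

**Notation.** The $\xi_i$ are independent random signs and the $G_i$ are independent standard normal variables, all independent of the data. We put $\mathrm{Rad}_n(\Gamma)=\sup_{f\in\Gamma}|n^{-1}\sum_i\xi_if(X_i)|$. The operator $P$ integrates over a fresh observation, holding fitted functions fixed. We write $\|f\|_2^2=Pf^2$, and $\|\cdot\|_n$ and $\langle\cdot,\cdot\rangle_n$ for the empirical norm and inner product. The original paper uses the Lebesgue $L^2$ norm, which is equivalent when the density of $X$ is bounded above and away from zero. Constants $K,K'$ do not depend on $n$ and may change between occurrences. Minimizers are assumed to exist, and they and all suprema are assumed measurable.

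## 3 PROBLEM FORMULATION

We observe $n$ independent copies of $Z=(X,A,S,R,RY)$. Here $X$ is the covariate vector, $A\in\{0,1\}$ the treatment and $S$ the surrogate, and $R\in\{0,1\}$ indicates that the outcome $Y$ is recorded. The potential outcomes $Y(a)$ are integrable, and the target is $\tau(x)=\mathbb E[Y(1)-Y(0)\mid X=x]$. The nuisance functions are

$$\pi=\mathbb P(A=1\mid X),\qquad \rho=\mathbb P(R=1\mid X,A,S),$$

$$\mu=\mathbb E[Y\mid X,A,S,R=1],\qquad \nu_a=\mathbb E[\mu\mid X,A=a].$$

We also write $\pi_1=\pi$ and $\pi_0=1-\pi$.

**Assumption 1.** *For $a=0,1$ and some $c>0$:*

*(a) $(S,Y)=(S(a),Y(a))$ when $A=a$;*

*(b) $Y(a)\perp A\mid X$;*

*(c) $\pi_a\ge c$ and $\rho\ge c$;*

*(d) $R\perp Y(a)\mid X,A,S(a)$.*

These are the consistency, ignorability, positivity and missing-at-random conditions of the original paper.

## 4 METHODS

The score is

$$\zeta=\nu_1-\nu_0+\frac{2A-1}{\pi_A}\left\{\frac{R(Y-\mu)}{\rho}+\mu-\nu_A\right\}.\tag{2}$$

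**Algorithm 1** *(SA-learner; Anonymous, n.d.).*

**Step 1.** Independently of the data, divide the sample into a fixed number $C$ of folds, each of size $m=n/C$. Fit $\hat\mu_k,\hat\nu_k,\hat\rho_k,\hat\pi_k$ without fold $k$, and insert them in (2) to obtain $\hat\zeta_k$.

**Step 2.** Let $P_k$ denote the average over fold $k$. Return a minimizer $\hat\tau$, over a class $\Gamma$, of

$$\hat L(f)=\frac1C\sum_{k=1}^C P_k(\hat\zeta_k-f)^2 .$$

The oracle $\tilde\tau$ minimizes the same loss with $\zeta$ in place of each $\hat\zeta_k$. The class $\Gamma$ is fixed, except in the statements about sieves, where it may depend on $n$.

## 5 THEORY

Let $W=1+R|Y|$. For each nuisance function $g$, suppose that $\max_k\|\hat g_k-g\|_\infty=O_p(r_g(n))$, and put

$$r(n)=\max\{r_\mu(n)r_\rho(n),\ r_\nu(n)r_\pi(n)\}.$$

**Assumption 2.**

*(a) We have $c\le\hat\pi_k\le1-c$ and $\hat\rho_k\ge c$. The functions $\mu,\hat\mu_k,\hat\nu_k$ and the members of $\Gamma$ are bounded by a constant.*

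*(b) The nuisance estimators converge uniformly in probability to fixed limits. The limits are correct for $(\mu,\nu)$ or for $(\rho,\pi)$.*

*(c) For some $\gamma>0$ and $0<\eta\le1/2$, we have $\|\tilde\tau-\tau\|_2=O_p(n^{-\gamma})$ and $\mathbb E\,\mathrm{Rad}_n(\Gamma)=O(n^{-\eta})$.*

*(d) For some $p>2$, we have $\mathbb E[W^p\mid X]\le K$.*

This is the original Assumption 2 with the regularity conditions it leaves unstated, namely the bounds on $\hat\nu_k$ and $\Gamma$ and the moment condition (d). Our counterexample satisfies all four parts, and our positive results do not use (b).

Assumption 2(c) concerns a single noise distribution. Textbook rates for least squares say more, and one of our cases uses them in the following form.

**Assumption 3.** *For every $\sigma>0$ there is a constant $K_\sigma$ with the following property. For all $N$ and $x_1,\dots,x_N$, a least squares fit $\check\tau\in\Gamma$ to the responses $\tau(x_i)+\sigma G_i$ satisfies $\mathbb E\|\check\tau-\tau\|_N^2\le K_\sigma N^{-2\gamma}$.*

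This assumption involves no nuisance functions, biased responses or cross-fitting. It holds with $\gamma=\alpha/(2\alpha+d)>1/4$ for a Hölder ball on $[0,1]^d$ that contains $\tau$ and has smoothness $\alpha>d/2$ (van de Geer, 2000, Chapter 9).

We first bound the conditional bias of the score.

**Proposition 1.** *Let $b_k(x)=\mathbb E[\hat\zeta_k(Z)\mid X=x]-\tau(x)$, with the fitted functions held fixed. Under Assumptions 1 and 2, $\|b_k\|_2=O_p(r(n))$.*

To measure the effect of the noise, let $\mathcal H=\{f-\tau:f\in\Gamma\}\cup\{0\}$ and

$$\Delta(\lambda)=\mathbb E\sup_{h\in\mathcal H}\frac1m\sum_{i=1}^m\big\{\lambda\xi_iW_ih(X_i)-h(X_i)^2\big\}.$$

We call a positive sequence $\delta_n$ an *offset rate* if $\Delta(\lambda)=O(\delta_n^2)$ for each fixed $\lambda>0$. We call the outcome *sub-Gaussian* if $\mathbb P(W>s\mid X)\le2e^{-s^2/K}$ for all $s>0$.

**Proposition 2.** *Under Assumptions 1 and 2, the following are offset rates:*

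*(a) $n^{-\eta/2}$;*

*(b) $n^{-\gamma}$, if the outcome is sub-Gaussian and Assumption 3 holds with $\gamma>1/4$;*

*(c) $\sqrt{D_n/n}$, if the outcome is sub-Gaussian and $\Gamma$ is a sieve of size $D_n\ge1$. This means that $\Gamma$ lies in a linear space of dimension $D_n$, or has a sup-norm $1/n$-cover with at most $e^{D_n}$ elements.*

The main result follows.

**Theorem 1.** *Under Assumptions 1 and 2, for every offset rate $\delta_n$,*

$$\|\hat\tau-\tau\|_2\le2\|\tilde\tau-\tau\|_2+O_p\big(r(n)+\delta_n\big).\tag{3}$$

*In particular, for a fixed class the error is $O_p(n^{-\gamma}+r(n)+n^{-\eta/2})$. Moreover,*

$$\|\hat\tau-\tau\|_2=O_p\big(n^{-\gamma}+r(n)\big)$$

*in each of the following cases:*

*(i) $\gamma\le\eta/2$;*

*(ii) $\gamma>1/4$, the outcome is sub-Gaussian and Assumption 3 holds;*

*(iii) the outcome is sub-Gaussian and $\Gamma$ is a sieve of size $O(n^{1-2\gamma})$.*

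Either pair of nuisance functions may be misspecified in all three cases. When $\eta=1/2$, the ranges in (i) and (ii) together contain every $\gamma>0$.

The original paper illustrates its oracle assumption with smooth regression and ReLU networks. Smooth regression falls under (ii) for Hölder balls with $\alpha>d/2$, and under (iii) for bounded series estimators of any smoothness. The network rates of Schmidt-Hieber (2020) come from a covering bound of the kind in Proposition 2(c), so (3) transfers them with the same logarithmic factors.

The second assertion of the original theorem takes the following form.

**Corollary 1.** *In any of the three cases, suppose that the oracle rate is exact, meaning $n^{-\gamma}=O_p(\|\tilde\tau-\tau\|_2)$.*

*(a) If $r(n)=O(n^{-\gamma})$, then $\|\hat\tau-\tau\|_2=O_p(\|\tilde\tau-\tau\|_2)$.*

*(b) Suppose that $r(n)=o(n^{-\gamma})$ and all four nuisance estimators are uniformly consistent. Suppose also that $\Gamma$ is convex, and that $\|f_n-\tau\|_2\to0$ implies $\|f_n-\tau\|_\infty\to0$ for $f_n\in\Gamma$. Then $\|\hat\tau-\tau\|_2/\|\tilde\tau-\tau\|_2\to1$ in probability.*

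By compactness, a Hölder ball containing $\tau$ meets the conditions on $\Gamma$ in (b) when $X$ has full support in $[0,1]^d$. All proofs are in the Appendix, where Sections A.1–A.3 give the whole proof of (3).

## 6 COUNTEREXAMPLE

**Data.** Fix $0<\eta\le1/2$ and $0\le\theta<1/2$. Let $X$ be uniform on $[0,1]$, let $A$ and $R$ be Bernoulli$(1/2)$, and let $Y=\pm\theta$ with equal probability, all independently. Set $Y(0)=Y(1)=Y$ and $S(0)=S(1)=0$. Then $\pi=\rho=1/2$ and $\mu=\nu=\tau=0$.

**Nuisance estimators.** Take $\hat\pi=\hat\rho=1/2$ and $\hat\mu=\hat\nu=1$. The probability models are exact and the outcome models are wrong, as Assumption 2(b) permits. Thus we may take $r(n)=0$.

**Regression class.** Take the following fixed, bounded class, which contains $\tau$:

$$\Gamma=\big\{t+t^2\mathbf 1_F:\ 0\le t\le1,\ F\subset[0,1]\text{ finite},\ t^2|F|^\eta\le1\big\}.$$

**Proposition 3.** *In this example, $\mathbb E\,\mathrm{Rad}_n(\Gamma)\le2n^{-\eta}$ for every choice of design points. Every oracle minimizer satisfies $\|\tilde\tau-\tau\|_2=O_p(n^{-1/2})$, and its error is zero if $\theta=0$. Every SA-learner minimizer satisfies*

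$$\mathbb P\big(\|\hat\tau-\tau\|_2\ge\tfrac12n^{-\eta/2}\big)\to1 .$$

**Result.** For every $\gamma>\eta/2$, Assumptions 1 and 2 can hold while (1) fails. If $\gamma\le1/2$, we may take $\theta=1/4$, so the failure occurs even when the oracle's noise has constant positive variance. The term $n^{-\eta/2}$ in Theorem 1 is therefore sharp.

The two errors also have different orders. Since the $r_g$ are only upper bounds, any positive sequence is a valid $r(n)$ here. Hence the second assertion of the original theorem fails under either direction of its inequality.

## 7 CONCLUSION

The rate of the SA-learner follows from a bias identity and one symmetrization. The printed assumptions, with routine regularity conditions, give the sharp bound $n^{-\gamma}+r(n)+n^{-\eta/2}$. For sub-Gaussian outcomes, the last term can be dropped for sieves of the matching size, and whenever least squares attains the rate $n^{-\gamma}$ with $\gamma>1/4$ on all designs and at all noise levels. We do not determine whether Assumption 3 also suffices when $\eta/2<\gamma\le1/4$.

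## REFERENCES

Anonymous. SA-Learner: Surrogate-assisted meta-learner with missing outcomes. Manuscript under double-blind review, n.d.

Lucien Birgé and Pascal Massart. Rates of convergence for minimum contrast estimators. *Probability Theory and Related Fields*, 97:113–150, 1993.

Dylan J. Foster and Vasilis Syrgkanis. Orthogonal statistical learning. *The Annals of Statistics*, 51(3):879–908, 2023.

Nathan Kallus and Xiaojie Mao. On the role of surrogates in the efficient estimation of treatment effects with limited outcome data. *Journal of the Royal Statistical Society Series B*, 87(2):480–509, 2025.

Edward H. Kennedy. Towards optimal doubly robust estimation of heterogeneous causal effects. *Electronic Journal of Statistics*, 17(2):3008–3049, 2023.

Michel Ledoux and Michel Talagrand. *Probability in Banach Spaces*. Springer, 1991.

Tengyuan Liang, Alexander Rakhlin, and Karthik Sridharan. Learning with square loss: Localization through offset Rademacher complexity. *Conference on Learning Theory*, 2015.

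Ron Meir and Tong Zhang. Generalization error bounds for Bayesian mixture algorithms. *Journal of Machine Learning Research*, 4:839–860, 2003.

Reese Pathak and Nikita Zhivotovskiy. Gaussian width of convex sets via integral decompositions, projections, and the distribution of intrinsic volumes. arXiv:2603.02714, 2026.

Johannes Schmidt-Hieber. Nonparametric regression using deep neural networks with ReLU activation function. *The Annals of Statistics*, 48(4):1875–1897, 2020.

Sara van de Geer. *Empirical Processes in M-Estimation*. Cambridge University Press, 2000.

Lars van der Laan. A researcher's guide to empirical risk minimization. arXiv:2602.21501, 2026.

Aad W. van der Vaart and Jon A. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.

Ilias Zadik. A Bayesian proof and interpretation of Talagrand's majorizing measure theorem. arXiv:2605.30321, 2026.

Zhenghao Zeng, David Arbour, Avi Feller, Raghavendra Addanki, Ryan Rossi, Ritwik Sinha, and Edward H. Kennedy. Continuous treatment effects with surrogate outcomes. *International Conference on Machine Learning*, 2024.

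## A APPENDIX

### A.1 Proof of Proposition 1

Assumption 1 gives $\mu=\mathbb E[Y\mid X,A,S]$. Hence $\nu_a=\mathbb E[Y(a)\mid X]$ and $\tau=\nu_1-\nu_0$. Dropping the fold index, we have

$$\mathbb E\Big[\frac{R(Y-\hat\mu)}{\hat\rho}+\hat\mu\ \Big|\ X,A,S\Big]=\mu+e,\qquad e=\Big(1-\frac\rho{\hat\rho}\Big)(\hat\mu-\mu).$$

Averaging over $S$ and $A$ gives

$$b=\sum_{a=0}^1(2a-1)\Big\{\Big(1-\frac{\pi_a}{\hat\pi_a}\Big)(\hat\nu_a-\nu_a)+\frac{\pi_a}{\hat\pi_a}\,\mathbb E[e\mid X,A=a]\Big\}.$$

Therefore

$$|b|\le2c^{-1}\|\hat\pi-\pi\|_\infty\|\hat\nu-\nu\|_\infty+2c^{-2}\|\hat\rho-\rho\|_\infty\|\hat\mu-\mu\|_\infty=O_p(r(n)).\qquad\blacksquare$$

Since $\tau=\nu_1-\nu_0$ is bounded, the functions in $\mathcal H$ are bounded by a constant $B$.

### A.2 Two lemmas

**Lemma 1.** *Let $J,u_i,v_i$ be bounded real functions on a set, with $|u_i(h)-u_i(h')|\le|v_i(h)-v_i(h')|$ for all $h,h'$. Then*

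$$\mathbb E\sup\Big(J+\sum_i\xi_iu_i\Big)\le\mathbb E\sup\Big(J+\sum_i\xi_iv_i\Big).$$

*Proof.* Replace one $u_i$ at a time, conditioning on the other signs and absorbing their terms into $J$. For a single sign,

$$\begin{aligned}2\,\mathbb E\sup(J+\xi u)&=\sup_{h,h'}\{J(h)+J(h')+u(h)-u(h')\}\\&\le\sup_{h,h'}\{J(h)+J(h')+|v(h)-v(h')|\}=2\,\mathbb E\sup(J+\xi v).\end{aligned}$$

The last equality uses the symmetry between $h$ and $h'$. ∎

**Lemma 2.** *Let $\phi_k(Z,u)$, $|u|\le B$, be functions that may depend on $n$ and on the data outside fold $k$. Suppose that they vanish at $u=0$ and are $\lambda W$-Lipschitz in $u$ for a constant $\lambda$. Put*

$$U_\phi(h)=\frac1C\sum_k(P_k-P)\,\phi_k(Z,h(X)).$$

*For every offset rate $\delta_n$ and fixed $\epsilon>0$, uniformly over $h\in\mathcal H$,*

$$|U_\phi(h)|\le\epsilon\|h\|_2^2+O_p(\delta_n^2).$$

*Proof.* Condition on the data outside fold $k$, and write $g_h=\phi_k(Z,h(X))$. The variable

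$$T_k=\sup_{h\in\mathcal H}\{(P_k-P)g_h-(P_k+P)h^2\}$$

is nonnegative because $0\in\mathcal H$. By Jensen's inequality, replacing $P$ by the average $P_k'$ over an independent copy of the fold can only increase $\mathbb ET_k$. Exchanging an observation with its copy reverses the sign of its term in $(P_k-P_k')g_h$ and leaves $(P_k+P_k')h^2$ unchanged. We may therefore insert random signs and split the supremum between the two samples:

$$\mathbb ET_k\le2\,\mathbb E\sup_{h\in\mathcal H}\frac1m\sum_{i=1}^m\{\xi_ig_h(Z_i)-h(X_i)^2\}\le2\Delta(\lambda).$$

The second inequality is Lemma 1. The same bound holds for $-\phi_k$. Averaging over the folds and applying Markov's inequality gives, uniformly in $h$,

$$|U_\phi(h)|\le\|h\|_n^2+\|h\|_2^2+O_p(\delta_n^2).\tag{4}$$

For $\phi_k=3u^2$, inequality (4) yields $\|h\|_n^2\le2\|h\|_2^2+O_p(\delta_n^2)$. Thus the right side of (4) is always at most $3\|h\|_2^2+O_p(\delta_n^2)$. Apply this bound to $3\phi_k/\epsilon$. ∎

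### A.3 Proof of Theorem 1

Since $|\hat\zeta_k|\le KW$, Lemma 2 applies to $\phi_k=u^2-2(\hat\zeta_k-\tau)u$. With $\bar b=C^{-1}\sum_kb_k$,

$$\hat L(\tau+h)-\hat L(\tau)=\|h\|_2^2-2P(\bar bh)+U_\phi(h).$$

We have $2|P(\bar bh)|\le\frac14\|h\|_2^2+4\|\bar b\|_2^2$. By Proposition 1 and Lemma 2 with $\epsilon=1/4$, there is a random variable $E_n=O_p(r(n)^2+\delta_n^2)$ such that

$$\big|\hat L(\tau+h)-\hat L(\tau)-\|h\|_2^2\big|\le\tfrac12\|h\|_2^2+E_n\qquad\text{for all }h\in\mathcal H.$$

Now $\hat L(\hat\tau)\le\hat L(\tilde\tau)$ gives

$$\tfrac12\|\hat\tau-\tau\|_2^2-E_n\le\tfrac32\|\tilde\tau-\tau\|_2^2+E_n.$$

This proves (3). The remaining assertions follow by inserting Assumption 2(c) and Proposition 2. ∎

### A.4 Proof of Proposition 2

Suppose that $\mathbb P(W>s\mid X)\le\mathbb P(V>s)$ for all $s$. Quantile coupling gives independent copies $V_i\ge W_i$ of $V$ that are independent of the covariates. By Lemma 1, replacing $W_i$ by $V_i$ can only increase $\Delta(\lambda)$.

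**Part (a).** By Assumption 2(d), we may take $\mathbb P(V>s)=\min(1,Ks^{-p})$. Since $\tau$ is bounded and $\eta\le1/2$, we have $\mathbb E\,\mathrm{Rad}_j(\mathcal H)\le Kj^{-\eta}$ for all $j$. Drop the quadratic term in $\Delta$, write $V_i=\int_0^\infty\mathbf 1\{V_i>s\}\,ds$, and let $N_s=\#\{i\le m:V_i>s\}$. Then

$$m\Delta(\lambda)\le\lambda K\int_0^\infty\mathbb EN_s^{1-\eta}\,ds\le\lambda Km^{1-\eta}\int_0^\infty\mathbb P(V>s)^{1-\eta}\,ds .$$

The integral is finite because $p(1-\eta)>1$.

**Reduction to Gaussian noise.** For a sub-Gaussian outcome, we may take $V=K'\max(1,|G|)$ with $K'$ large. Since $\mathbb E[\,|G|\mid|G|\le1]>1/3$, we have $V\le3K'\,\mathbb E[\,|G|\mid V]$. Also, $\xi|G|$ is standard normal. Lemma 1 and Jensen's inequality therefore give, with $2\sigma=3K'\lambda$,

$$\Delta(\lambda)\le\mathbb E\sup_{h\in\mathcal H}Q(h),\qquad Q(h)=2\sigma\langle G,h\rangle_m-\|h\|_m^2 .$$

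We bound this expectation with $X_1,\dots,X_m$ held fixed.

**Part (b).** For $j\ge0$, repeat each design point $4^j$ times. Generate independent $N(0,\sigma^2)$ errors whose average at the $i$th point is $2^{-j}\sigma G_i$, using the same $G$ for all $j$. Let $\tau+h_j$ be the fit in Assumption 3. Then $h_j$ maximizes $2^{1-j}\sigma\langle G,h\rangle_m-\|h\|_m^2$ over $\Gamma-\tau$, and

$$\mathbb E\|h_j\|_m^2\le K_\sigma(4^jm)^{-2\gamma}.$$

Comparing the maximizer $h_{j+1}$ with its competitor $h_j$ gives

$$\sigma\langle G,h_j-h_{j+1}\rangle_m\le2^j\|h_j\|_m^2 .$$

Take expectations and sum over $j$. By Cauchy–Schwarz, $\mathbb E\langle G,h_j\rangle_m\to0$. Since $\gamma>1/4$,

$$\sigma\,\mathbb E\langle G,h_0\rangle_m\le K_\sigma m^{-2\gamma}\sum_{j\ge0}2^{j(1-4\gamma)}=O(m^{-2\gamma}).$$

The bound on $h_j$ also shows that $0$ lies in the $\|\cdot\|_m$-closure of $\Gamma-\tau$. Hence $\sup_{\mathcal H}Q=Q(h_0)\le2\sigma\langle G,h_0\rangle_m$, which proves (b).

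**Part (c).** In the linear case, the vectors $(h(X_i))_{i\le m}$ span a space of dimension at most $D_n+1$. Let $\Pi$ be the orthogonal projection onto it. Completing the square gives

$$\mathbb E\sup Q\le\sigma^2\,\mathbb E\|\Pi G\|_m^2\le\sigma^2(D_n+1)/m.$$

In the covering case, replacing $\mathcal H$ by a $1/n$-cover with at most $e^{D_n}+1$ elements costs $O(1/n)$. Each variable $\exp\{mQ(h)/(2\sigma^2)\}$ has mean one. Bounding their maximum by their sum and applying Jensen's inequality gives $\mathbb E\max Q\le2\sigma^2\log(e^{D_n}+1)/m$. ∎

### A.5 Proof of Corollary 1

In all three cases $n^{-\gamma}$ is an offset rate, so part (a) follows from (3).

For (b), put $\hat h=\hat\tau-\tau$ and $\tilde h=\tilde\tau-\tau$. Both have $L^2$ norm $O_p(n^{-\gamma})$, and hence sup norm $o_p(1)$. Choose positive constants $\kappa_n\to0$ that bound these two sup norms and all uniform nuisance errors with probability tending to one. When the nuisance errors for fold $k$ are at most $\kappa_n$, formula (2) gives $|\hat\zeta_k-\zeta|\le K\kappa_nW$.

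Apply Lemma 2 to $\min(u^2,\kappa_n^2)/\kappa_n$, which is 2-Lipschitz. Apply it also to $(\hat\zeta_k-\zeta)u/\kappa_n$, set to zero if a nuisance error for fold $k$ exceeds $\kappa_n$. The identity in Section A.1 gives $\mathbb E[\zeta\mid X]=\tau$. Thus, for $h\in\{\hat h,\tilde h\}$,

$$\|h\|_n^2-\|h\|_2^2=o_p(n^{-2\gamma}),\qquad\langle\hat\zeta-\zeta,h\rangle_n=P(\bar bh)+o_p(n^{-2\gamma})=o_p(n^{-2\gamma}),$$

where $\hat\zeta$ is the vector of cross-fitted scores. Adding the first-order optimality conditions of the two fits over the convex class $\Gamma$ gives

$$\|\hat h-\tilde h\|_n^2\le\langle\hat\zeta-\zeta,\hat h-\tilde h\rangle_n=o_p(n^{-2\gamma}).$$

Hence $\|\hat h\|_2-\|\tilde h\|_2=o_p(n^{-\gamma})$. Divide by $\|\tilde h\|_2$ and use the exactness of the oracle rate. ∎

### A.6 Proof of Proposition 3

**Complexity.** Fix $x_1,\dots,x_n$. Let $T=\sum_x(\sum_{i:x_i=x}\xi_i)^2$, where $x$ runs over the distinct design points, so that $\mathbb ET=n$. By Cauchy–Schwarz,

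$$t^2\Big|\sum_{i:x_i\in F}\xi_i\Big|\le t^2\min\{n,\sqrt{|F|T}\}\le t^2n^{1-2\eta}(|F|T)^\eta\le n^{1-2\eta}T^\eta .$$

By Jensen's inequality, the right side has mean at most $n^{1-\eta}$. The constant part of $f$ contributes at most $\mathbb E|\sum_i\xi_i|\le\sqrt n$. Thus $\mathbb E\,\mathrm{Rad}_n(\Gamma)\le2n^{-\eta}$.

**The loss.** The two scores are

$$\zeta=4(2A-1)RY,\qquad\hat\zeta=4(2A-1)R(Y-1).$$

Both are bounded and centered, with $\mathbb E|\zeta|=2\theta<1$ and $\mathbb E|\hat\zeta|=2$. Let $y_1,\dots,y_n$ be the values of either score. Their mean is $\bar y=O_p(n^{-1/2})$, and $\beta_n=2n^{-1}\sum_i\max(y_i,0)$ converges in probability to $\mathbb E|y_1|$.

Least squares maximizes $M(f)=2\langle y,f\rangle_n-\|f\|_n^2$. A maximizer exists because it suffices to consider subsets $F$ of the sample, each with a compact range of $t$. For $f=t+t^2\mathbf 1_F$, we have $\|f-\tau\|_2=t$ and

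$$M(f)\le2t\bar y+t^2(\beta_n-1).\tag{5}$$

**The oracle.** Since $M(\tilde\tau)\ge M(0)=0$, inequality (5) gives $t\le2|\bar y|/(1-\beta_n)$ whenever $\beta_n<1$. As $\beta_n\to2\theta<1$, the error is $O_p(n^{-1/2})$. It is zero when $\theta=0$.

**The SA-learner.** Now $\beta_n\to2$. Put $s=n^{-\eta/2}$ and $F=\{X_i:y_i>0\}$. Then $s+s^2\mathbf 1_F\in\Gamma$, and the $X_i$ are almost surely distinct. Therefore

$$M(\hat\tau)\ge2s\bar y+s^2\beta_n-s^2(1+s)^2=s^2(1+o_p(1)).$$

On the other hand, (5) and $2t\bar y\le t^2+\bar y^2$ give $M(\hat\tau)\le\bar y^2+\beta_n\|\hat\tau-\tau\|_2^2$. Since $\bar y^2=o_p(s^2)$, it follows that $\|\hat\tau-\tau\|_2^2\ge s^2(\frac12+o_p(1))$. ∎
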